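# On weighted Poincaré inequalities of every order for polynomial chaos with non-classical input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Global Sensitivity Analysis (GSA), weighted Poincaré inequalities control the Poincaré chaos expansion of a model by its derivatives. This expansion coincides with the more common polynomial chaos only for normal, gamma and beta inputs. We prove inequalities of Poincaré type for polynomial chaos outside these families.

Our main result holds for every probability measure on the line with infinite support and a finite moment of order $2n+2$, and for every $1\le k\le n$. The squared $L^2$ distance from a function to the polynomials of degree less than $n$ is at most $49$ times the sum of its squared distances to the polynomials of degree less than $k$ on explicit overlapping intervals, each containing at most $2k+2$ Gauss nodes. When the measure has a continuous positive density on an interval, this gives explicit weights which control the truncation error by the $k$-th derivative. For $k=n$ we construct the weight, with constant one, that is saturated by a prescribed square-integrable $C^n$ function with non-vanishing $n$-th derivative.

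For every log-concave measure on the line, we deduce that $\sum_n\lambda_n\langle f,p_n\rangle^2\le C\int (f')^2d\mu$ with a universal constant $C$. Here $p_n$ are the orthonormal polynomials and $\lambda_n$ are the min-max values of the unweighted diffusion operator. Up to $C$, no orthonormal basis does better. For independent inputs, we obtain two-sided bounds on total Sobol indices and truncation estimates with dimension-free constants.

## 1. Introduction

### 1.1. Motivation

Let $f(X)$ be the square-integrable output of a numerical model with independent inputs $X_1,\dots,X_d$. Two of the main tools used to assess its Sobol indices are polynomial chaos and Poincaré inequalities. The first expands $f$ on products of orthonormal polynomials, and it is routinely applied to general input distributions [17]. Any truncation of the expansion bounds the partial variances from below. The second bounds them from above by Derivative-based Global Sensitivity Measures (DGSM).

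Heredia, Joulin and Roustant [13] showed that these upper bounds improve substantially when a weight is allowed. Given a law $\mu$ with density $\rho$ on $(a,b)$ and a suitable centered monotonic function $g$, they use the inequality
$$
\operatorname{Var}_\mu(f)\le\int w_g\,(f')^2\,d\mu,\qquad w_g(t)=\frac1{g'(t)\rho(t)}\int_t^b g\,d\mu, \tag{1.1}
$$
which is saturated by $g$; see also [11]. A linear $g$ gives the Stein kernel $w_{\rm lin}$. When the associated diffusion operator has discrete spectrum, with eigenvalues $\lambda_n$ and orthonormal eigenfunctions $e_n$, inequality (1.1) is a consequence of the identity
$$
\sum_{n\ge1}\lambda_n\langle f,e_n\rangle^2=\int w_g\,(f')^2\,d\mu . \tag{1.2}
$$
Thus a DGSM controls the variance, and it also controls the error of every truncation of the expansion on $(e_n)$, called the Poincaré chaos.

One would like the same control for polynomial chaos, but the spectral method cannot give it. The $e_n$ are the orthonormal polynomials only in the Hermite, Laguerre and Jacobi cases [3, §2.7]. Moreover, under an integrability condition, the Poincaré basis is the only orthonormal basis containing the constants whose derivatives form an orthogonal basis [18]. Derivative-based results on polynomial chaos such as [1, 19] are accordingly stated for the classical families. In the flood model studied in [13], seven of the eight inputs are not classical.

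In approximation theory, a bound on the distance to polynomials by a derivative is called a Jackson inequality. In $L^1$, such a bound is available for general measures through the Markov–Stieltjes polynomials, by an argument of Freud (see [10, 14]). In $L^2$, the quantitative results that we know require regularity of the measure. They cover Freud and Erdős weights [8, 14], doubling weights [15] and the two-sided exponential law [4], with constants depending on the weight. To our knowledge, no local $L^2$ estimate was available for general measures, and no estimate of optimal order for general log-concave ones.

### 1.2. Contributions and plan

Section 2 fixes the notation. Section 3 contains our three main results.

Firstly, we prove that polynomial approximation in $L^2(\mu)$ is local (Theorem 3.1). The global error is controlled by local errors on short intervals delimited by Gauss nodes. We only assume that $\mu$ has infinite support and enough moments. The constant is $49$, whatever the measure, the global degree and the local degree. A similar bound follows for interpolation at the Gauss nodes.

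Secondly, for continuous positive densities on an interval, we extend (1.1) to derivatives of any order $n$, with constant one and a prescribed saturating function (Theorem 3.2). This function needs a non-vanishing $n$-th derivative, but it need not be monotonic. Applying this construction to truncations of $\mu$ and using Theorem 3.1, we obtain explicit weights which control the truncation error at degree $n$ by a derivative of any order $k\le n$. The case $k=1$ only involves weighted DGSM.

Thirdly, we consider log-concave measures on the line. We show that one half of the unweighted identity (1.2) survives, up to a universal constant, when the eigenfunctions are replaced by the orthonormal polynomials and the eigenvalues are kept (Theorem 3.3). No smoothness, symmetry or growth condition on the potential is needed.

Section 4 transfers these results to models with independent inputs, and Section 5 discusses two examples. An estimate on Gauss nodes is proved in the appendix. The constants in Theorems 3.1 and 3.3 are not optimized, and the second is too large for numerical use.

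## 2. Background on orthogonal polynomials and Poincaré inequalities

Let $\mu$ be a probability measure on $\mathbb R$ with infinite support. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\mu)$. When the required moments are finite, $p_n$ is the orthonormal polynomial of degree $n$, and $\Pi_n$ is the orthogonal projection onto the polynomials of degree less than $n$. For an interval $J$, set
$$
E_k(f;J)^2=\min_{\deg q<k}\int_J(f-q)^2\,d\mu,\qquad E_n(f)=E_n(f;\mathbb R)=\|f-\Pi_nf\| .
$$
In particular $E_1(f)^2=\operatorname{Var}_\mu(f)$.

The zeros $x_1<\dots<x_N$ of $p_N$ are called the Gauss nodes. They lie in the interior of the convex hull of the support. They carry a probability measure $\mu_N^{\rm G}$ such that
$$
\int Q\,d\mu=\int Q\,d\mu_N^{\rm G}\qquad\text{for every polynomial $Q$ of degree at most }2N-1 . \tag{2.1}
$$
We refer to [20] for these facts.

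We denote by $\mathcal P(a,b)$ the set of probability measures on a possibly unbounded interval $(a,b)$ with a continuous positive density $\rho$. A function is called *$k$-regular* if it has $k-1$ derivatives on $(a,b)$ and $f^{(k-1)}$ is locally absolutely continuous.

Given distinct points $y=(y_0,\dots,y_n)$, the divided difference $f[y]$ is the coefficient of $x^n$ in the polynomial of degree at most $n$ interpolating $f$ at these points. Let
$$
\varphi_t(x)=\frac{(x-t)^{n-1}}{(n-1)!}\mathbf 1_{x>t},\qquad B_t(y)=\varphi_t[y].
$$
The B-spline $t\mapsto B_t(y)$ is positive on $(\min y,\max y)$, vanishes outside the closure of this interval, and has integral $1/n!$. For $n$-regular $f$, we have (see [6])
$$
f[y]=\int f^{(n)}(t)\,B_t(y)\,dt. \tag{2.2}
$$

Finally, for $\mu\in\mathcal P(a,b)$, let $H^1(\mu)$ be the space of $1$-regular functions with $f,f'\in L^2(\mu)$. Let $\mathcal A$ be the non-negative self-adjoint operator of the closed form $\|f'\|^2$ on $H^1(\mu)$. From now on, $0=\lambda_0\le\lambda_1\le\cdots$ denote its min-max values:
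$$
\lambda_n=\inf_{\substack{F\subset H^1(\mu)\\ \dim F=n+1}}\ \max_{f\in F\setminus\{0\}}\frac{\|f'\|^2}{\|f\|^2}. \tag{2.3}
$$
Then $1/\lambda_1$ is the Poincaré constant. If the spectrum is discrete, the $\lambda_n$ are the eigenvalues of the unweighted Poincaré chaos. Bobkov [5] proved that every log-concave probability measure on the line satisfies
$$
1/\lambda_1\le12\operatorname{Var}_\mu(x). \tag{2.4}
$$

## 3. Main results on weighted Poincaré inequalities

### 3.1. A general result on the localization of polynomial approximation

Fix $1\le k\le n$. In this subsection, the nodes are the zeros $x_1<\dots<x_{n+1}$ of $p_{n+1}$. We set $x_l=-\infty$ for $l\le0$ and $x_l=+\infty$ for $l>n+1$. With $m=k+1$ and $r=\lfloor (n+1)/m\rfloor$, define the *windows*
$$
J_j=\big(x_{(j-1)m},\,x_{(j+1)m+1}\big),\qquad j=0,\dots,r. \tag{3.1}
$$
Each window contains at most $2k+2$ nodes, and each real number lies in at most three windows.

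**Theorem 3.1.** *Let $\mu$ be a probability measure on $\mathbb R$ with infinite support and a finite moment of order $2n+2$. Then, for all $1\le k\le n$ and $f\in L^2(\mu)$,*
$$
E_n(f)^2\le49\sum_{j=0}^rE_k(f;J_j)^2 . \tag{3.2}
$$

The plan of the proof is classical, see [7, 8]. One approximates $f$ by a piecewise polynomial and then replaces each jump by a polynomial. The resulting errors are usually summed by means of pointwise estimates, which require regularity of $\mu$. Our new ingredients, Lemmas 3.2 and 3.3, carry out this step using only (2.1).

For $1\le j\le r$, put
$$
I_j=\big[x_{(j-1)m+1},\,x_{jm}\big],\qquad O_j=\big(x_{(j-1)m},\,x_{jm+1}\big).
$$
The compact intervals $I_j$ are disjoint, each contains $k+1$ nodes, and $I_j\subset O_j\subset J_{j-1}\cap J_j$. Let $u_j$ be the polynomial of degree $n-k$ whose zeros are the nodes outside $I_j$, normalized so that
$$
0<u_j\le1\ \text{ on }I_j,\qquad u_j(c_j)=1\ \text{ for some }c_j\in I_j .
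$$

The first lemma is a variant of the Markov–Stieltjes construction.

**Lemma 3.1.** *Let $u$ be a real polynomial whose zeros are real and simple, and suppose that $u(c)=1$. There is a polynomial $H$ with $\deg H\le\deg u$ such that $|\mathbf 1_{(c,\infty)}-H|\le|u|$ on $\mathbb R$.*

*Proof.* Consider first points $y_0<\dots<y_M$, with data equal to $1$ at the last $l$ points and to $0$ at the others. If $l=0$ or $l=M+1$, and $M\ge1$, the divided difference of order $M$ is zero. If $1\le l\le M$, it has the sign of $(-1)^{l-1}$. Indeed, the interpolating polynomial is not constant. By Rolle's theorem, its derivative vanishes in each of the $M-1$ gaps where the data do not jump, and so it has no other zero. The derivative is therefore positive in the remaining gap and has exactly $l-1$ simple zeros to the right of it. This gives the sign of the leading coefficient.

Let $Z$ be the zero set of $u$, and set $\chi=\mathbf 1_{(c,\infty)}$ and $\chi^+=\mathbf 1_{[c,\infty)}$. Let $H$ be the polynomial of degree at most $\deg u$ interpolating $\chi$ on $Z\cup\{c\}$. Then $H+u$ interpolates $\chi^+$ on this set. For $x\notin Z\cup\{c\}$, put $Y=Z\cup\{c,x\}$ and $\Omega=(x-c)\prod_{z\in Z}(x-z)$. The interpolation error formula gives
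$$
\chi(x)-H(x)=\chi[Y]\,\Omega,\qquad \chi(x)-H(x)-u(x)=\chi^+[Y]\,\Omega .
$$
On $Y$, the function $\chi^+$ takes the value $1$ exactly once more than $\chi$. Hence $\chi[Y]\,\chi^+[Y]\le0$, so that $\chi(x)-H(x)$ lies between $0$ and $u(x)$. On $Z\cup\{c\}$ we have $\chi=H$. $\square$

By (2.1), polynomials of degree at most $n$ that are carried by disjoint sets of nodes are orthogonal. The next lemma shows that, with one degree to spare, their absolute values remain almost orthogonal.

**Lemma 3.2.** *For $1\le j\le r$, let $R_j$ be a polynomial of degree at most $n-1$ vanishing at all nodes outside $I_j$. Then*
$$
\Big\|\sum_j|R_j|\Big\|\le3\Big(\sum_j\|R_j\|^2\Big)^{1/2}.
$$

*Proof.* Let $\omega(x)=\prod_{l=1}^{n+1}(x-x_l)$ and $\sigma=\operatorname{sign}\omega$. Discard the $R_j$ that vanish identically, and fix $j$. Partial fractions give
$$
\frac{R_j(x)}{\omega(x)}=\sum_{x_l\in I_j}\frac{\beta_l}{x-x_l},\qquad\beta_l=\frac{R_j(x_l)}{\omega'(x_l)} .
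$$
Since $\deg R_j\le\deg\omega-2$, we have $\sum_l\beta_l=0$. Let $\beta=\sum_l\beta_l^+=\sum_l\beta_l^->0$ and $\gamma_{il}=\beta_i^+\beta_l^-/\beta$. Then
$$
R_j(x)=\omega(x)\sum_{i\ne l}\gamma_{il}\,\frac{x_i-x_l}{(x-x_i)(x-x_l)},
$$
where $x_i,x_l$ range over the nodes in $I_j$. Define
$$
\widetilde R_j(x)=\omega(x)\sum_{i\ne l}\gamma_{il}\,\frac{|x_i-x_l|}{(x-x_i)(x-x_l)} .
$$
This is a polynomial of degree at most $n-1$ which vanishes at the nodes outside $I_j$. The residue of $\widetilde R_j/\omega$ at $x_i\in I_j$ has absolute value at most $\sum_l(\gamma_{il}+\gamma_{li})=|\beta_i|$. Thus $|\widetilde R_j|\le|R_j|$ at every node. By (2.1), we have $\|\widetilde R_j\|\le\|R_j\|$, and the $\widetilde R_j$ are pairwise orthogonal in $L^2(\mu)$.

Outside $I_j$, all the denominators $(x-x_i)(x-x_l)$ are positive, so $|R_j|\le\sigma\widetilde R_j$ there. The sign $\sigma$ is the same for all $j$. Therefore, on $\mathbb R$,
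$$
\sum_j|R_j|\le\sigma\sum_j\widetilde R_j+\sum_j\mathbf 1_{I_j}\big(|R_j|+|\widetilde R_j|\big).
$$
By orthogonality, the first term has norm at most $(\sum_j\|R_j\|^2)^{1/2}$. Since the $I_j$ are disjoint, the second has norm at most twice this quantity. $\square$

The last lemma is an inequality of Chebyshev–Markov–Stieltjes type with a polynomial factor.

**Lemma 3.3.** *For $1\le j\le r$ and every polynomial $\pi$ of degree less than $k$,*
$$
\|\pi u_j\|^2\le\int_{O_j}\pi^2\,d\mu .
$$

*Proof.* If $k=n$, then $u_j=1$ and $O_j=\mathbb R$. Assume that $k<n$, drop the index $j$, and set
$$
v(x)=u(x)\big(1-u'(c)(x-c)\big).
$$
Since $c$ maximizes $u$ on $I$, we have $u'(c)(x-c)\le0$ for $x\in I$. Hence $v\ge u>0$ on $I$. The polynomial $v$ is non-constant, has only real zeros, has degree at most $n-k+1$, and satisfies $v(c)=1$ and $v'(c)=0$. In particular, it has zeros on both sides of $c$. Let $z_-<c<z_+$ be the nearest ones. The finite endpoints of $O$ are zeros of $v$, so $I\subset(z_-,z_+)\subset O$.

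For each zero $z$ of $v$, let $y_z(x)=(x-z)/(c-z)$. Write $y_\pm=y_{z_\pm}$ and $v=y_-y_+\prod_z' y_z$, where the last product runs over the remaining zeros, with multiplicity. Define
$$
T=y_-\,y_+\Big(\frac{y_-+y_+}2\Big)^2\ {\prod_z}'\,y_z^2 .
$$
Outside $(z_-,z_+)$ we have $T\le0$. Inside this interval all the affine factors are positive. Applying $y\le e^{y-1}$ to each of them gives
$$
T(x)\le\exp\big(2v'(c)(x-c)\big)=1 .
$$
Hence $T\le\mathbf 1_O$ on $\mathbb R$.

On $I$, the arithmetic-geometric mean inequality gives $T\ge v^2\ge u^2$. At the nodes outside $I$, both $T$ and $u$ vanish. So $T\ge u^2$ at every node. Finally, $\pi^2u^2$ and $\pi^2T$ have degree at most $2n$. Using (2.1) twice, we get
$$
\int\pi^2u^2\,d\mu=\int\pi^2u^2\,d\mu^{\rm G}_{n+1}\le\int\pi^2T\,d\mu^{\rm G}_{n+1}=\int\pi^2T\,d\mu\le\int_O\pi^2\,d\mu .\qquad\square
$$

*Proof of Theorem 3.1.* Let $q_j$ be a polynomial achieving $E_k(f;J_j)$, and let $\mathcal E^2=\sum_jE_k(f;J_j)^2$. Put $\pi_j=q_j-q_{j-1}$ for $1\le j\le r$. Since $O_j\subset J_{j-1}\cap J_j$,
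$$
\sum_{j=1}^r\int_{O_j}\pi_j^2\,d\mu\le2\sum_{j=1}^r\big(E_k(f;J_{j-1})^2+E_k(f;J_j)^2\big)\le4\mathcal E^2. \tag{3.3}
$$
Let $H_j$ be given by Lemma 3.1 for $(u_j,c_j)$, and set
$$
S=q_0+\sum_{j=1}^r\pi_j\mathbf 1_{(c_j,\infty)},\qquad P=q_0+\sum_{j=1}^r\pi_jH_j .
$$
The function $S$ equals $q_0$ on $(-\infty,c_1]$, $q_j$ on $(c_j,c_{j+1}]$, and $q_r$ on $(c_r,\infty)$. Each of these intervals lies in the corresponding window, so $\|f-S\|\le\mathcal E$.

The polynomials $P$ and $R_j=\pi_ju_j$ have degree at most $(k-1)+(n-k)=n-1$, and $|S-P|\le\sum_j|R_j|$. Lemmas 3.2 and 3.3, together with (3.3), give $\|S-P\|\le6\mathcal E$. Thus $E_n(f)\le\|f-P\|\le7\mathcal E$. $\square$

Chaos coefficients are often computed by Gauss quadrature, which amounts to interpolating at the nodes. Erdős and Turán [9] bounded the $L^2$ error of this procedure by the global error of best uniform approximation. Theorem 3.1 gives a local bound.

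**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $f\in L^2(\mu)$ be defined at every point, and let $\mathcal Lf$ be the polynomial of degree at most $n$ interpolating $f$ at the nodes. Then*
$$
\|f-\mathcal Lf\|^2\le98\sum_{j=0}^r\ \min_{\deg q<k}\int_{J_j}(f-q)^2\,d(\mu+\mu^{\rm G}_{n+1}).
$$

*Proof.* If $\deg P<n$, then (2.1) gives $\|\mathcal Lf-P\|^2=\int(f-P)^2d\mu^{\rm G}_{n+1}$. Hence
$$
\|f-\mathcal Lf\|^2\le2\int(f-P)^2d(\mu+\mu^{\rm G}_{n+1}).
$$
The measure $(\mu+\mu^{\rm G}_{n+1})/2$ has the same moments as $\mu$ up to order $2n+1$, and therefore the same nodes. It remains to apply Theorem 3.1 to this measure. $\square$

### 3.2. Saturated inequalities of any order

We now extend (1.1) to higher derivatives. The centering of $g$ becomes orthogonality to the polynomials of degree less than $n$. It can always be arranged by subtracting $\Pi_ng$.

**Theorem 3.2.** *Let $n\ge1$ and let $\mu\in\mathcal P(a,b)$ have a finite moment of order $2n$. Let $g\in L^2(\mu)$ be of class $C^n$, with $\Pi_ng=0$ and $g^{(n)}\neq0$ everywhere on $(a,b)$. Then the function*
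$$
w_g(t)=\frac1{g^{(n)}(t)\rho(t)}\int_t^b\frac{(x-t)^{n-1}}{(n-1)!}\,g(x)\,d\mu(x) \tag{3.4}
$$
*is positive on $(a,b)$, and every $n$-regular $f\in L^2(\mu)$ satisfies*
$$
E_n(f)^2\le\int w_g\,\big(f^{(n)}\big)^2\,d\mu . \tag{3.5}
$$
*Equality holds if and only if $f\in\operatorname{span}(1,x,\dots,x^{n-1},g)$. No other continuous weight satisfies (3.5) with equality at $g$.*

*Proof.* We may assume that $g^{(n)}>0$. Let $G_n$ be the Gram determinant of $1,\dots,x^{n-1}$, and consider the measure
$$
d\Gamma_n(y)=\frac1{(n+1)!\,G_n}\prod_{i<l}(y_l-y_i)^2\,d\mu(y_0)\cdots d\mu(y_n).
$$
Andréief's identity reads
$$
\det\big(\langle\phi_i,\psi_l\rangle\big)_{0\le i,l\le n}=\frac1{(n+1)!}\int\det(\phi_i(y_l))\det(\psi_i(y_l))\,d\mu^{\otimes(n+1)} .
$$
Apply it to the families $(1,\dots,x^{n-1},f)$ and $(1,\dots,x^{n-1},h)$, where $f,h\in L^2(\mu)$. The left-hand side equals $G_n\langle f-\Pi_nf,h\rangle$. The determinants on the right are the Vandermonde determinant multiplied by $f[y]$ and by $h[y]$. Thus
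$$
\langle f-\Pi_nf,h\rangle=\int f[y]\,h[y]\,d\Gamma_n(y). \tag{3.6}
$$
For the pair $(g,\varphi_t)$, this gives
$$
w_g(t)\,g^{(n)}(t)\,\rho(t)=\langle g,\varphi_t\rangle=\int g[y]\,B_t(y)\,d\Gamma_n(y). \tag{3.7}
$$
The right-hand side is positive, because $g[y]>0$ by (2.2).

By (2.2) and the Cauchy–Schwarz inequality,
$$
f[y]^2\le g[y]\int\frac{f^{(n)}(t)^2}{g^{(n)}(t)}\,B_t(y)\,dt .
$$
Integrating against $\Gamma_n$ and using (3.6) and (3.7) proves (3.5). Equality means that $f^{(n)}/g^{(n)}$ is almost everywhere constant on $(\min y,\max y)$ for almost every $y$. This is equivalent to its being almost everywhere constant on $(a,b)$.

Finally, let $w$ be a continuous weight satisfying (3.5) with equality at $g$. Given a continuous $\psi$ with compact support in $(a,b)$, put $h=\int\psi(t)\varphi_t\,dt$. Then $h\in L^2(\mu)$ and $h^{(n)}=\psi$. Apply the inequality to $g+\varepsilon h$ and differentiate at $\varepsilon=0$. We obtain
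$$
\int w\,g^{(n)}\psi\,d\mu=\langle g,h\rangle=\int w_g\,g^{(n)}\psi\,d\mu .
$$
Hence $w=w_g$. $\square$

For $n=1$ we recover (1.1). The analogue of $w_{\rm lin}$ at order $n$ is $\tau_n:=w_{p_n}$, for which (3.5) is an equality exactly on the polynomials of degree at most $n$. The Rodrigues formulas give the following examples.

| Probability measure | Weight $\tau_n(t)$ |
|---|---|
| Normal with variance $\sigma^2$ | $\sigma^{2n}/n!$ |
| Exponential with rate $\gamma$ | $t^n/(\gamma^n n!)$ |
| Uniform on $(a,b)$ | $(t-a)^n(b-t)^n/(2n)!$ |

For the integrated Pearson family, which contains these laws, variance bounds of this kind were obtained by Afendras and Papadatos [2]. For a general law, $\tau_n\mu$ is proportional to the polynomial bias transform of Goldstein and Reinert [12].

### 3.3. Beyond saturation: weights for derivatives of low order

Inequality (3.5) requires as many derivatives as the truncation degree, whereas a numerical code often provides only the first one. Theorem 3.1 removes this constraint. Let $\tau_k^J$ be the weight $\tau_k$ of the law $\mu$ conditioned on $J$. With the windows (3.1), define
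$$
w_{n,k}=\sum_{j=0}^r\tau_k^{J_j}\,\mathbf 1_{J_j}. \tag{3.8}
$$

**Corollary 3.2.** *Let $\mu\in\mathcal P(a,b)$ have a finite moment of order $2n+2$. For $1\le k\le n$ and every $k$-regular $f\in L^2(\mu)$,*
$$
E_n(f)^2\le49\int w_{n,k}\,\big(f^{(k)}\big)^2\,d\mu . \tag{3.9}
$$

*Proof.* Theorem 3.2, applied to the conditional law, gives $E_k(f;J_j)^2\le\int_{J_j}\tau_k^{J_j}(f^{(k)})^2d\mu$. Insert this bound in (3.2). $\square$

At each point, $w_{n,1}$ is a sum of at most three weights $w_{\rm lin}$ of truncated distributions. These are the objects computed in [13].

To see the size of these weights, suppose that $(a,b)$ is bounded and that consecutive points among $a,x_1,\dots,x_{n+1},b$ are at most $A/n$ apart. This holds with $A$ independent of $n$ for every doubling measure [16]. Each $J_j\cap(a,b)$ then has length at most $(2k+3)A/n\le5kA/n$. By the equality case of Theorem 3.2,
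$$
\int_{J_j}\tau_k^{J_j}d\mu=E_k(x^k/k!;J_j)^2 .
$$
The monic Chebyshev polynomial of degree $k$ on an interval of length $\ell$ has uniform norm $2(\ell/4)^k$. Since $k^k\le e^kk!$, we obtain
$$
\int w_{n,k}\,d\mu\le12\,(4A/n)^{2k}.
$$
Thus (3.9) contains the usual Jackson rate $n^{-k}$.

### 3.4. When the distribution is log-concave

Assume now that $\rho=e^{-V}$, with $V$ convex on $(a,b)$. All moments are then finite and the polynomials are dense in $L^2(\mu)$. Write $V'$ for the right derivative, and set
$$
t_n=\inf\big\{t>0:\ t\cdot\operatorname{Leb}\{x\in(a,b):|V'(x)|\le t\}\ge n\big\},\qquad n\ge1 .
$$

**Theorem 3.3.** *There is a universal constant $C$ such that, for every log-concave $\mu\in\mathcal P(a,b)$ and every $f\in H^1(\mu)$,*
$$
\sum_{n\ge1}\lambda_n\,\langle f,p_n\rangle^2\le C\int(f')^2\,d\mu . \tag{3.10}
$$
*Moreover, $C^{-1}t_n^2\le\lambda_n\le Ct_n^2$ for all $n\ge1$.*

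The only information we need on the nodes is the following lemma, proved in the appendix.

**Lemma 3.4.** *Let $\mu\in\mathcal P(a,b)$ be log-concave and let $N\ge2$. Suppose that an open interval of finite length $h$ in $(a,b)$ contains no zero of $p_N$, and that the oscillation of $V$ on it is at most $1$. Then $t_N\le1632/h$.*

*Proof of Theorem 3.3.* The constants $C_0,C_1,C_2$ below are universal.

*Step 1: an upper bound on $\lambda_n$.* If $t>t_n$, then $|V'|\le t$ on an open interval of length $n/t$. Split it into $n+1$ equal pieces. Each piece has length between $1/(2t)$ and $1/t$, and $V$ oscillates by at most $1$ on it. A sine arch supported on one piece therefore has Rayleigh quotient at most $e(2\pi t)^2$. The interiors of the pieces are disjoint, so (2.3) gives
$$
\lambda_n\le4\pi^2e\,t_n^2 . \tag{3.11}
$$
In particular $t_n>0$, by (2.4).

*Step 2: a first-order inequality.* Consider the windows (3.1) with $k=1$, and let $J$ be one of them, intersected with $(a,b)$. Extend $V$ by its limits at finite endpoints, and let $x_*$ minimize $V$ on the closure of $J$. Let $\ell$ be the length of the bounded interval $\{x\in J:V(x)\le V(x_*)+1\}$. This interval contains at most four nodes, so Lemma 3.4 gives $\ell\le5\cdot1632/t_{n+1}$.

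By convexity, $\rho(x)\le\rho(x_*)e^{1-|x-x_*|/\ell}$ on $J$. We also have $\mu(J)\ge\rho(x_*)\ell/e$. The law $\mu$ conditioned on $J$ therefore has variance at most $4e^2\ell^2$. It is log-concave, so (2.4) yields
$$
E_1(f;J)^2\le48e^2\ell^2\int_J(f')^2d\mu .
$$
Summing over the windows and using Theorem 3.1, we get
$$
E_n(f)\le\frac{C_0}{t_{n+1}}\,\|f'\|,\qquad n\ge1,\quad f\in H^1(\mu). \tag{3.12}
$$
Every space of dimension $n+1$ contains a non-zero $f$ with $\Pi_nf=0$. Hence (2.3) and (3.12) give $\lambda_n\ge t_{n+1}^2/C_0^2\ge t_n^2/C_0^2$. Together with (3.11), this proves the last assertion of the theorem.

*Step 3: a second-order inequality.* Let $u$ belong to the domain of $\mathcal A$, and put $g=\mathcal Au$. Testing against the constants and against functions with compactly supported derivative gives
$$
\rho(x)u'(x)=\int_x^bg\,d\mu=-\int_a^xg\,d\mu .
$$
Thus $u$ is $2$-regular and $u''=V'u'-g$ almost everywhere. If $V'(x)>0$, convexity gives
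$$
|V'u'|(x)\sqrt{\rho(x)}\le V'(x)\int_x^b|g(y)|\sqrt{\rho(y)}\;e^{-V'(x)(y-x)/2}\,dy\le2M(g\sqrt\rho)(x),
$$
where $M$ is the uncentered Hardy–Littlewood maximal operator and $g\sqrt\rho$ is extended by zero. If $V'(x)<0$, the same bound follows from the integral over $(a,x)$. Since $M$ is bounded on $L^2(\mathbb R)$, we obtain $\|u''\|\le C_1\|\mathcal Au\|$.

For $n\ge2$, apply (3.12) to $u-P$ and minimize over the polynomials $P$ of degree less than $n$. Then apply (3.12) to $u'$. This gives
$$
E_n(u)\le\frac{C_0}{t_{n+1}}E_{n-1}(u')\le\frac{C_0^2}{t_n^2}\|u''\| .
$$
For $n=1$, the spectral theorem gives $E_1(u)\le\|\mathcal Au\|/\lambda_1$. In view of (3.11), there is $C_2\ge1$ such that
$$
E_n(u)\le\frac{C_2}{\lambda_n}\|\mathcal Au\|,\qquad n\ge1. \tag{3.13}
$$

*Step 4: summation.* We conclude by the standard argument of real interpolation. Let $m_f$ be the spectral measure of $f\in H^1(\mu)$ for $\mathcal A$, so that $\int\lambda\,dm_f(\lambda)=\|f'\|^2$. Take $u=\mathbf 1_{[0,\lambda_n]}(\mathcal A)f$. The bound $E_n(f)\le\|f-u\|+E_n(u)$ and (3.13) give
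$$
E_n(f)^2\le2C_2^2\int\min\big(1,\lambda^2/\lambda_n^2\big)\,dm_f(\lambda).
$$
Moreover,
$$
\sum_{n\ge1}(\lambda_n-\lambda_{n-1})\min\big(1,\lambda^2/\lambda_n^2\big)\le\int_0^\infty\min\big(1,\lambda^2/s^2\big)\,ds=2\lambda .
$$
Therefore
$$
\sum_{n\ge1}\lambda_n\langle f,p_n\rangle^2=\sum_{n\ge1}(\lambda_n-\lambda_{n-1})E_n(f)^2\le4C_2^2\|f'\|^2 .\qquad\square
$$

Inequality (3.10) is optimal up to $C$ for each log-concave measure, even if the basis may be changed. Indeed, suppose that an orthonormal basis $(\phi_n)_{n\ge0}$ and a non-negative non-decreasing sequence $(s_n)$ satisfy $\sum_ns_n\langle f,\phi_n\rangle^2\le\|f'\|^2$ on $H^1(\mu)$. Every space of dimension $n+1$ contains a non-zero function orthogonal to $\phi_0,\dots,\phi_{n-1}$, so $s_n\le\lambda_n$.

The reverse of (3.10) is false in general. For the uniform law, $\|p_n'\|^2$ is of order $n^3$, while $\lambda_n$ is of order $n^2$.

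**Example 3.1.** If $\rho$ is proportional to $e^{-|x|^p}$ with $p>1$, then $t_n=p^{1/p}(n/2)^{1-1/p}$. Hence
$$
\sum_{n\ge1}n^{2-2/p}\langle f,p_n\rangle^2\le C'\|f'\|^2 .
$$
This contains the classical $L^2$ Jackson inequality for these Freud weights [14], with a constant $C'$ that does not depend on $p\in(1,\infty)$.

## 4. Link with global sensitivity analysis

Let $X_1,\dots,X_d$ be independent, with laws $\mu_i\in\mathcal P(a_i,b_i)$. We assume that each $\mu_i$ has moments of all orders and that the polynomials are dense in $L^2(\mu_i)$. An index $i$ indicates that an object of Section 3 is built from $\mu_i$.

Let $f(X)\in L^2$ have variance $D>0$. In each formula below, $f$ is assumed to be continuously differentiable up to the order that appears in it. When only first derivatives appear, it is enough that $f$ be locally Lipschitz. Write
$$
f=\sum_{\alpha\in\mathbb N^d}c_\alpha p_\alpha,\qquad p_\alpha(x)=\prod_ip_{i,\alpha_i}(x_i),
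$$
and define the weighted DGSM of order $k$ by
$$
\nu_i^{(k)}(w)=\mathbb E\big[w(X_i)\,(\partial_i^kf(X))^2\big].
$$
The usual DGSM is $\nu_i=\nu_i^{(1)}(1)$.

### 4.1. Two-sided bounds for total Sobol indices

The total Sobol index of $X_i$, and its truncation at degree $n$ in this variable, are
$$
S_i^{\rm tot}=\frac1D\sum_{\alpha_i\ge1}c_\alpha^2,\qquad S_{i,n}=\frac1D\sum_{1\le\alpha_i<n}c_\alpha^2 .
$$

**Proposition 4.1.** *For $1\le k\le n$,*
$$
S_{i,n}\le S_i^{\rm tot}\le S_{i,n}+\frac{49}D\,\nu_i^{(k)}(w_{i,n,k}).
$$
*If $g$ satisfies the assumptions of Theorem 3.2 for $\mu_i$, then also*
$$
S_i^{\rm tot}\le S_{i,n}+\frac1D\,\nu_i^{(n)}(w_g). \tag{4.1}
$$
*Equality holds in (4.1) if and only if $x_i\mapsto f(x)$ belongs to $\operatorname{span}(1,\dots,x_i^{n-1},g)$ for almost every value $x_{-i}$ of the other inputs.*

*Proof.* Parseval's identity gives $D(S_i^{\rm tot}-S_{i,n})=\mathbb E\big[E_n(f(\cdot,X_{-i}))^2\big]$. Apply Corollary 3.2 or Theorem 3.2 for fixed $X_{-i}$, and integrate. $\square$

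For $n=1$, inequality (4.1) is the weighted DGSM bound of [13].

### 4.2. Truncation error of polynomial chaos expansions

Let $\Lambda\subset\mathbb N^d$ be finite, non-empty and downward closed for the coordinatewise order. Put
$$
\varepsilon_\Lambda^2=\sum_{\alpha\notin\Lambda}c_\alpha^2 .
$$
The expansion truncated to $\Lambda$ underestimates every partial variance, including $D$ and $DS_i^{\rm tot}$, by at most $\varepsilon_\Lambda^2$. Let $\partial\Lambda$ be the set of minimal elements of $\mathbb N^d\setminus\Lambda$. Set $\tau_\alpha(x)=\prod_i\tau_{i,\alpha_i}(x_i)$, with $\tau_{i,0}=1$.

**Proposition 4.2.** *Under the assumptions of this section, the following bounds hold.*

*(i) If $\Lambda=\prod_i\{0,\dots,n_i-1\}$, then $\varepsilon_\Lambda^2\le49\sum_i\nu_i^{(1)}(w_{i,n_i,1})$.*

*(ii) For general $\Lambda$,*
$$
\varepsilon_\Lambda^2\le\sum_{\alpha\in\partial\Lambda}\mathbb E\big[\tau_\alpha(X)\,(\partial^\alpha f(X))^2\big],
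$$
*with equality when $f\in\operatorname{span}\{p_\alpha:\alpha\in\Lambda\cup\partial\Lambda\}$.*

*(iii) If all the $\mu_i$ are log-concave, then, with the universal constant of Theorem 3.3,*
$$
\sum_\alpha\lambda_{i,\alpha_i}c_\alpha^2\le C\nu_i\quad(1\le i\le d),\qquad
\varepsilon_\Lambda^2\le\frac{C\sum_i\nu_i}{\min_{\alpha\in\partial\Lambda}\sum_i\lambda_{i,\alpha_i}} .
$$

*Proof.* (i) If $\alpha\notin\Lambda$, then $\alpha_i\ge n_i$ for some $i$. Hence $\varepsilon_\Lambda^2\le D\sum_i(S_i^{\rm tot}-S_{i,n_i})$, and Proposition 4.1 applies.

(ii) We have $\varepsilon_\Lambda^2\le\sum_{\alpha\in\partial\Lambda}\sum_{\beta\ge\alpha}c_\beta^2$. By (3.6), the divided difference operator $U_n:L^2(\mu_i)\to L^2(\Gamma_{i,n})$ satisfies $U_n^*U_n=\mathrm{Id}-\Pi_n$. Take the tensor product of these operators over the variables with $\alpha_i\ge1$, and of the identity over the others. It follows that $\sum_{\beta\ge\alpha}c_\beta^2$ is the squared norm of the mixed divided difference of $f$ of order $\alpha$.

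By (2.2), this divided difference is the integral of $\partial^\alpha f$ against a product of B-splines, of total mass $1/\alpha!$. For $g=p_n$, identity (3.7) reads
$$
\tau_n(t)\rho(t)=\frac1{n!}\int B_t\,d\Gamma_n .
$$
The Cauchy–Schwarz inequality therefore gives $\sum_{\beta\ge\alpha}c_\beta^2\le\mathbb E[\tau_\alpha(\partial^\alpha f)^2]$.

If the coefficients of $f$ are supported in $\Lambda\cup\partial\Lambda$ and $\alpha\in\partial\Lambda$, then $\partial^\alpha f=c_\alpha\partial^\alpha p_\alpha$. Since $\mathbb E[\tau_\alpha(\partial^\alpha p_\alpha)^2]=1$, the equality case follows.

(iii) Apply (3.10) in the variable $x_i$ and integrate over the other variables. The second bound follows by summing over $i$, because the sequences $(\lambda_{i,n})_n$ are non-decreasing. $\square$

When the spectra are discrete, the last bound in (iii), without the factor $C$, is exactly the worst-case error of the unweighted Poincaré chaos truncated to $\Lambda$. For independent log-concave inputs, polynomial chaos thus has the same worst-case guarantee, up to a factor that depends neither on the laws, nor on $\Lambda$, nor on $d$.

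## 5. Applications

### 5.1. A toy model with non-monotonic main effects

Let the inputs be uniform on $(-1,1)$, and consider
$$
f(X)=\prod_{i=1}^d\big(1+\theta_ih(X_i)\big),\qquad h(x)=x^2-\tfrac13,\qquad\theta_i\ne0 .
$$
By independence, the ratio between a derivative-based bound and $S_i^{\rm tot}$ equals the corresponding one-dimensional ratio for $h$, whose variance is $4/45$.

The weight $w_{\rm lin}(x)=(1-x^2)/2$ gives $4/15$, which is three times too large. No other first-order weight closes the gap. Indeed, $h$ and $x|x|$ have the same squared derivative, so every such bound is at least $\operatorname{Var}(X_i|X_i|)=1/5$. The loss is therefore at least a factor $9/4$.

At order two we have $S_{i,2}=0$ and $\tau_2(x)=(1-x^2)^2/24$. Then $\mathbb E[\tau_2(X_i)h''(X_i)^2]=4/45$, so (4.1) is exact. By Proposition 4.1, exactness extends to all the input laws of Section 4 and all square-integrable $C^2$ factors $h$ with $h''>0$, on choosing $g=h-\Pi_2h$.

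### 5.2. The flood model

The flood model of [13] has one uniform input, five triangular inputs, a truncated normal input and a truncated Gumbel input. Only the first of these laws is classical. All eight are log-concave and compactly supported, and both outputs are Lipschitz functions of the inputs.

Hence the first-order bounds of Proposition 4.1 and of Proposition 4.2 (i) and (iii) apply to the polynomial chaos expansions of this model, at every degree. The weights $w_{i,n,1}$ depend only on the input laws. They are obtained from the Gauss nodes and from the weights $w_{\rm lin}$ of the truncated laws. The resulting weighted DGSM can be estimated from the same gradient sample as the usual ones.

## Appendix A. Proof of Lemma 3.4

We combine a test polynomial in the style of Erdős–Turán and Freud (see [9, 10, 14]) with a comparison to the Laguerre weight.

After an affine change of variable, the interval is $(-2,2)$, and we have to prove that $t_N\le408$. Put $\theta=V'(0)$. Convexity and the bound on the oscillation give
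$$
|\theta|\le\tfrac12,\qquad\rho(x)\le\rho(0)e^{-\theta x}\ \text{ on }\mathbb R,\qquad\rho\ge\rho(0)/e\ \text{ on }(-2,2).
$$
Let $x_1<\dots<x_N$ be the zeros of $p_N$. Set $R=\max_l|x_l|\ge2$ and $A=2R$.

*Step 1: we show that $R>N/51$.* Suppose that $N\ge24A+5$. Choose an odd integer $m\in[11A,11A+2)$, and put $\delta=A/m\le1/11$. With $T_m$ the Chebyshev polynomial, define the polynomial
$$
K(x)=\pm\,\delta\,\frac{T_m(x/A)}{x},
$$
with the sign chosen so that $K(0)=1$. Since $K(A\sin\phi)=\sin(m\phi)/(m\sin\phi)$, we have
$$
|K(x)|\le\min(1,\delta/|x|)\ \text{ for }|x|\le A,\qquad K(x)\ge2/\pi\ \text{ for }|x|\le\delta .
$$

Let $G$ be the Taylor polynomial of $e^{\theta x/2}$ at $0$ with $s=\lceil2A\rceil$ terms. For $|x|\le A$, using $A\ge4$,
$$
\big|G(x)e^{-\theta x/2}-1\big|\le e^{A/2}\,\frac{(A/4)^s}{s!}\le e^{A/2}(e/8)^{2A}\le\tfrac12 .
$$
Put $P=K^2G$. Then $\deg(xP)<24A+3\le N-2$.

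For every polynomial $Q$ of degree at most $N-2$, formula (2.1) gives $\int x^2Q^2d\mu\le R^2\int Q^2d\mu$. By Chebyshev's inequality,
$$
\int Q^2d\mu\le\frac43\int_{-A}^AQ^2d\mu .
$$
Taking $Q=xP$, we find
$$
\int x^2P^2\,d\mu\le\frac43\cdot\frac94\,\rho(0)\int_{\mathbb R}x^2\min(1,\delta/|x|)^4\,dx=8\rho(0)\delta^3 .
$$
On the other hand, integration over $[-\delta,\delta]$ gives
$$
\int P^2\,d\mu\ge2\delta\,(2/\pi)^4\cdot\tfrac14\,e^{-3/2}\rho(0)\ge\rho(0)\delta/60 .
$$
There is no node in $(-2,2)$, so (2.1) also gives $\int x^2P^2d\mu\ge4\int P^2d\mu$. Hence $\delta^2\ge1/120$, which contradicts $\delta\le1/11$. We conclude that $N<48R+5\le51R$.

*Step 2: conclusion.* Up to a reflection, $x_N>N/51$. Put $\beta=N/102$, which belongs to $(0,b)$, and suppose that $V'(\beta)>t:=408$. Let $Q=p_N/(x-x_N)$. By (2.1), $x_N$ is the mean of the probability measure proportional to $Q^2\mu$.

Conditioning on $(\beta,\infty)$ does not decrease this mean. Neither does replacing $\rho$ by $e^{-tx}$ on $(\beta,\infty)$, because $\rho(x)e^{tx}$ is non-increasing there. By Gauss–Laguerre quadrature, the resulting mean is at most $\beta+\xi_N/t$, where $\xi_N$ is the largest zero of the Laguerre polynomial of degree $N$. The absolute row sums of the corresponding Jacobi matrix are less than $4N$, so $\xi_N<4N$. Therefore
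$$
x_N<\frac N{102}+\frac{4N}{408}=\frac N{51},
$$
which is a contradiction.

Thus $-\frac12\le V'\le408$ on $(0,\beta)$. Since $408\beta\ge N$, we obtain $t_N\le408$. $\square$

## References

[1] B. Adcock and Y. Sui. Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements. *Constr. Approx.* 50, 2019.

[2] G. Afendras and N. Papadatos. Strengthened Chernoff-type variance bounds. *Bernoulli* 20, 2014.

[3] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[4] P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. Preprint, 2025.

[5] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[6] C. de Boor. *A Practical Guide to Splines.* Revised edition, Springer, 2001.

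[7] R. A. DeVore, D. Leviatan and X. M. Yu. Polynomial approximation in $L_p$ $(0<p<1)$. *Constr. Approx.* 8, 1992.

[8] Z. Ditzian and D. S. Lubinsky. Jackson and smoothness theorems for Freud weights in $L_p$ $(0<p\le\infty)$. *Constr. Approx.* 13, 1997.

[9] P. Erdős and P. Turán. On interpolation, I and III. *Ann. of Math.* 38, 1937, and 41, 1940.

[10] G. Freud. *Orthogonal Polynomials.* Pergamon Press, 1971.

[11] G. Germain and Y. Swan. A note on one-dimensional Poincaré inequalities by Stein-type integration. *Bernoulli* 29, 2023.

[12] L. Goldstein and G. Reinert. Distributional transformations, orthogonal polynomials, and Stein characterizations. *J. Theoret. Probab.* 18, 2005.

[13] D. Heredia, A. Joulin and O. Roustant. On one dimensional weighted Poincaré inequalities for Global Sensitivity Analysis. arXiv:2412.04918, 2024.

[14] D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3, 2007.

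[15] G. Mastroianni and V. Totik. Best approximation and moduli of smoothness for doubling weights. *J. Approx. Theory* 110, 2001.

[16] G. Mastroianni and V. Totik. Uniform spacing of zeros of orthogonal polynomials. *Constr. Approx.* 32, 2010.

[17] S. Oladyshkin and W. Nowak. Data-driven uncertainty quantification using the arbitrary polynomial chaos expansion. *Reliab. Eng. Syst. Saf.* 106, 2012.

[18] O. Roustant, N. Lüthen, D. Heredia and B. Sudret. Gradient-enhanced global sensitivity analysis with Poincaré chaos expansions. arXiv:2510.03056, version of July 2026.

[19] B. Sudret and C. V. Mai. Computing derivative-based global sensitivity measures using polynomial chaos expansions. *Reliab. Eng. Syst. Saf.* 134, 2015.

[20] G. Szegő. *Orthogonal Polynomials.* Fourth edition, American Mathematical Society, 1975.
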